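# Short Proofs for Minimax-Regret Pricing in Discrete Time

Claude

*Autonomous unpublished manuscript*

A seller commits to deterministic prices for $N$ periods. She knows only that her customer's valuation lies in a given interval, she does not know when he arrives, and she shares his discount factor. Liu determined her minimax regret and an optimal price vector, both for a myopic and for a strategic customer. This paper gives short, self-contained proofs of both results. The myopic case rests on one backward recursion. The strategic case rests on one forward recursion, whose terms are the valuations of at most $N+2$ test customers, and a two-case induction over those customers. Both lower bounds apply directly to arbitrary price vectors, so no reduction to structured prices and no linear program is needed. The continuous-time limits of the regrets and prices follow in a few lines.

*Key words:* dynamic pricing, minimax regret, strategic consumers, threshold valuations

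## 1. Introduction

A firm that launches a product can lose revenue in two ways. It may charge an eager customer too little, or it may keep a reluctant one waiting too long. A markdown schedule trades one loss against the other. When the firm has no probabilistic model of demand, it is natural to judge a schedule by its worst-case regret, the largest shortfall relative to a seller who knows the customer.

Liu (n.d.) solves this problem over finitely many periods. The main results are Proposition 2 of that paper, for myopic customers, and Proposition 5, for strategic customers. Both proofs first show that the seller may confine herself to a structured class of prices. They then split that class into $N+1$ linear programs. For strategic customers the first step is the hard one: an arbitrary price vector is modified repeatedly until every relevant period attracts some buyers.

This paper avoids both steps. It bounds the regret of an arbitrary price vector by examining a few customers, and then exhibits prices that meet the bound.

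### 1.1. Contributions

Throughout, valuations lie in $[a,b]$ with $0\le a<b$, and the discount factor satisfies $0<\delta<1$. The degenerate cases are settled in Section 3.

In Section 4, one recursion decides whether a given regret is attainable against a myopic customer (Proposition 1). Unrolling it gives Liu's formulas (Proposition 2). The ingredients here are Liu's. The saving is that one recursion replaces both the preliminary reduction and the $N+1$ programs.

Section 5 contains the larger simplification. Let $q_t$ be the discount weight of period $t$. Start from $b$ and divide successively by $1+q_t-q_{t+1}$. If $\theta_\kappa$ is the last term above $a$, the minimax regret against a strategic customer is $\theta_\kappa-q_\kappa a$ (Proposition 3). The proof replaces Lemmas 2 and 5–7, Proposition 4 and the linear programs of Liu's paper. Liu's formulas follow by algebra (Proposition 4 below).

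Section 6 derives the limiting regrets and prices as the periods shrink. Section 2 reviews earlier work, Section 3 sets up the model, and Section 7 concludes. All proofs are in the Appendix, and none relies on an outside result.

## 2. Related Literature

Models of dynamic pricing usually take the distribution of demand as known, whether customers are myopic, as in Gallego and van Ryzin (1994), or forward-looking, as in Stokey (1979) and Aviv and Pazgal (2008). Bergemann and Schlag (2008, 2011) study the one-period problem under minimax regret. Caldentey, Liu and Lobel (2017) treat the intertemporal problem in continuous time.

The closest work is Liu (n.d.), which contains the only proofs of the finite-horizon formulas that I know. Several ideas come from that paper:

- the two kinds of regret in Lemma 1;
- the running minimum of prices, and the backward recursion for the largest myopic prices;
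- threshold valuations, and the choice of strategic prices that equalize regret across periods.

The strategic lower bound treats a discount weight as an allocation probability and lets a higher type imitate a lower one. These are standard devices of mechanism design (Myerson 1981). The sequence $\theta_t$ is a discrete counterpart of the exponential term in the solution of Caldentey et al. (2017).

Kostadinov (2025) studies regret-minimizing mechanisms for a durable good, with and without commitment. I have seen only the opening of that paper, so I cannot exclude an overlap with Section 5, and I claim no priority for the form of the solution. The contribution here is the proof.

Below, "decreasing" means weakly decreasing.

## 3. Model Description

The seller announces prices $p=(p_1,\dots,p_N)\ge0$. One customer has a valuation $v\in[a,b]$ and an arrival period $\tau\in\{1,\dots,N\}$. Liu writes $\underline v,\bar v$ for $a,b$. Put
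$$q_t=\delta^{t-1}\quad(1\le t\le N),\qquad q_{N+1}=0,\qquad p_{N+1}=0 .$$
A customer who never buys is said to buy in period $N+1$. The purchase period $d\in\{\tau,\dots,N+1\}$ depends on his behavior.

- **Myopic customer.** He buys in the first period $t\ge\tau$ with $p_t\le v$.
- **Strategic customer.** He buys in the earliest period $t\ge\tau$ that maximizes $q_t(v-p_t)$.

An informed seller would earn $q_\tau v$. The worst-case regret of $p$ is therefore
$$\mathcal R(p)=\sup_{v,\tau}\,(q_\tau v-q_dp_d).$$
Its infimum over all $p\ge0$ is denoted by $R^*$ for a myopic customer and by $\tilde R^*$ for a strategic one.

One lemma supplies the upper bounds for both behaviors.

**Lemma 1.** *Suppose that under $p$ every customer buys in the first period $t\in\{\tau,\dots,N\}$ with $v\ge h_t$, and does not buy if there is none. If*
$$q_t(b-p_t)\le R\quad\text{and}\quad h_t\le\max\{a,\;R+q_{t+1}p_{t+1}\}\qquad(1\le t\le N),\tag{1}$$
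*then $\mathcal R(p)\le R$.*

*Degenerate cases.* If $a=b$, the constant price $a$ has zero regret. If $\delta=0$ or $\delta=1$, let $x$ be the first price or the lowest price, respectively. Under either behavior the regret is at least $b-x$, and it is at least $\min\{x,b\}$ when $x>a$. Hence it is at least $\min\{b-a,b/2\}$, and the constant price $\max\{a,b/2\}$ attains this value.

## 4. Selling to Myopic Customers

Fix a target regret $R\ge0$. A customer who declines the price of period $t$ pays, in present value, at most $q_{t+1}$ times the lowest price posted by period $t+1$. This limits how high prices can be, and it suggests the recursion
$$P_{N+1}=a,\qquad P_t=\max\{a,\;R+q_{t+1}P_{t+1}\}\quad(1\le t\le N).\tag{2}$$
The target is attainable exactly when these prices do not undercharge the highest valuation.

**Proposition 1.** (Attainable regrets) *Against a myopic customer, some $p\ge0$ has $\mathcal R(p)\le R$ if and only if*
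$$q_t(b-P_t)\le R\qquad(1\le t\le N).\tag{3}$$
*In that case $\bar p_t=\min\{b,P_t\}$ is a decreasing vector in $[a,b]^N$ with $\mathcal R(\bar p)\le R$. Moreover, every $p$ with $\mathcal R(p)\le R$ satisfies $\min\{b,p_1,\dots,p_t\}\le\bar p_t$ for all $t\le N$.*

To state the closed form, let $w_0=1$ and $w_t=q_1\cdots q_t$. Thus $w_t=\delta^{t(t-1)/2}$ for $t\le N$, and $w_{N+1}=0$.

**Proposition 2.** (Liu's Proposition 2) *For $1\le\kappa\le N+1$ let*
$$R(\kappa)=\max\Big\{(1-q_\kappa)a,\ \max_{1\le t\le\min\{\kappa,N\}}\frac{w_tb-w_\kappa a}{w_{t-1}+\dots+w_{\kappa-1}}\Big\}.$$
*Then $R^*=\min_\kappa R(\kappa)$. If $\kappa^*$ is the smallest minimizer, the prices*
$$\bar p_t=\min\Big\{b,\ \frac{R^*(w_t+\dots+w_{\kappa^*-1})+w_{\kappa^*}a}{w_t}\Big\}\quad(t<\kappa^*),\qquad \bar p_t=a\quad(t\ge\kappa^*)$$
*are optimal. They form the largest decreasing optimal vector in $[a,b]^N$, and $\bar p_t>a$ exactly when $t<\kappa^*$.*

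The other optimal markdown schedules are described by the same inequalities.

**Corollary 1.** *A decreasing vector $p\in[a,b]^N$ is optimal against a myopic customer if and only if it satisfies (1) with $h=p$ and $R=R^*$. There is a smallest such vector. All of them agree with $\bar p$ from period $t^*$ on, where $t^*$ is the first period with $q_t(b-\bar p_t)=R^*$.*

Liu's Corollary 1 also identifies the smallest vector as $b-R^*/q_t$ for $t<t^*$. That vector is not always optimal, so this part is not reproduced. For example, take $a=0.285$, $b=1$, $\delta=0.9$ and $N=10$. Then (3) gives $R^*=0.715\cdot0.9^9<0.2771$ and $t^*=10$. Under those prices the customer $(0.4787,1)$ buys in period 8 and causes regret above $0.2774$.

## 5. Selling to Strategic Customers

The *threshold valuations* $h_1,\dots,h_N$ of a price vector are defined by
$$q_tp_t-q_{t+1}p_{t+1}=(q_t-q_{t+1})h_t .\tag{4}$$
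A customer with valuation $h_t$ is indifferent between periods $t$ and $t+1$. Liu calls $p$ *$\delta$-convex* if its thresholds are decreasing.

To guess the solution, suppose that the customer on the margin between $t$ and $t+1$ causes regret exactly $R$ when he waits. Then $h_t=R+q_{t+1}p_{t+1}$. In the variables $\theta_t=R+q_tp_t$, equation (4) becomes $\theta_t=(1+q_t-q_{t+1})\theta_{t+1}$, and $R$ has disappeared. So define
$$\theta_1=b,\qquad\theta_{t+1}=\frac{\theta_t}{1+q_t-q_{t+1}}\quad(1\le t\le N).\tag{5}$$

**Proposition 3.** (Minimax regret and optimal prices) *Let $\kappa$ be the last index in $\{1,\dots,N+1\}$ with $\theta_\kappa>a$. Against a strategic customer,*
$$\tilde R^*=\theta_\kappa-q_\kappa a ,$$
*and the prices*
$$\tilde p_t=\frac{\theta_t-\tilde R^*}{q_t}\quad(t<\kappa),\qquad\tilde p_t=a\quad(\kappa\le t\le N)$$
*are optimal. They are decreasing and lie in $[a,b]$. Their thresholds are $h_t=\max\{a,\theta_{t+1}\}\le b$, so they are $\delta$-convex.*

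The lower bound uses only the valuations $\theta_1,\dots,\theta_\kappa$ and $a$, all arriving in period 1. It assumes nothing about the shape of the competing prices. The existence of an optimal $\delta$-convex vector, which is Liu's Proposition 4, is thus a consequence of the result rather than a step toward it.

**Proposition 4.** (Liu's Proposition 5) *Let $A_{i,j}=\prod_{l=i}^{j}(\delta+(1-\delta)\delta^l)$. Then*
$$\tilde R^*=\min_{1\le k\le N+1}\max\Bigg\{\frac{b-aA_{0,k-1}\mathbb 1(k\le N)}{1+(1-\delta)\sum_{i=0}^{\min\{k,N\}-2}A_{0,i}+A_{0,N-1}\mathbb 1(k>N)},\ (1-q_k)a\Bigg\},$$
*and the smallest minimizer is the index $\kappa$ of Proposition 3. With $n=\min\{\kappa,N\}$, the optimal prices of Proposition 3 satisfy*
$$\tilde p_t=A_{t,n-1}\,\tilde p_n+(1-\delta)\tilde R^*\Big(1+\sum_{i=t}^{n-2}A_{t,i}\Big)\qquad(t<n),$$
*where $\tilde p_n=a$ if $\kappa\le N$, and $\tilde p_n=\tilde R^*$ if $\kappa=N+1$.*

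## 6. Continuous-Time Pricing

Fix a season length $T>0$ and a discount rate $r>0$. Set $\delta=e^{-rT/N}$ and $z=e^{-rT}$, and let $N\to\infty$. The period $t\le N$ varies with $N$ so that $tT/N\to s$. The next two results give the limiting regrets and prices, which are the subject of Liu's Propositions 8 and 9.

### 6.1. Myopic Customers

Let
$$M=\max_{a\le v\le b}\frac{v(b-v)}b,\qquad L(x)=\min\Big\{x(b-a),\ \frac{xb}{1+x}\Big\}.$$
Thus $M=a(b-a)/b$ if $b\le2a$, and $M=b/4$ otherwise.

**Proposition 5.** *For every $N$ and every $\delta\in(0,1)$,*
$$\max\{L(q_N),M\}\le R^*\le\max\{L(q_N),M/\delta\}.$$
*Hence $R^*\to R_\infty=\max\{L(z),M\}$. Moreover $\bar p_N\to\max\{a,R_\infty\}$, and for $0<s<T$,*
$$\bar p_t\to\min\Big\{b,\ \max\Big\{a,\ \frac{R_\infty}{1-e^{-rs}}\Big\}\Big\}.$$

### 6.2. Strategic Customers

**Proposition 6.** *The minimax regret $\tilde R^*$ converges to*
$$\tilde R_\infty=\min\Big\{\min_{z\le x\le1}(be^{x-1}-ax),\ \frac{be^{z-1}}{1+z}\Big\}.$$
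*For $0\le s\le T$ and $x=e^{-rs}$, the price $\tilde p_t$ converges to $(be^{x-1}-\tilde R_\infty)/x$ if $be^{x-1}>a$, and to $a$ otherwise.*

## 7. Concluding Remarks

Each of Liu's two problems is solved by one scalar recursion. For myopic customers it runs backward from the end of the season and caps the prices. For strategic customers it runs forward from the highest valuation and caps the surplus that can be left to each test customer.

The proofs of Propositions 1 and 3 use only $1=q_1>\dots>q_N>q_{N+1}=0$, so they apply to any such discount sequence shared by the seller and the customer. They do use the fact that prices are deterministic. Randomized prices and limited inventory are not covered.

## References

Aviv, Y., A. Pazgal. 2008. Optimal pricing of seasonal products in the presence of forward-looking consumers. *Manufacturing Service Oper. Management* 10(3) 339–359.

Bergemann, D., K. Schlag. 2008. Pricing without priors. *J. Eur. Econom. Assoc.* 6(2–3) 560–569.

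Bergemann, D., K. Schlag. 2011. Robust monopoly pricing. *J. Econom. Theory* 146(6) 2527–2543.

Caldentey, R., Y. Liu, I. Lobel. 2017. Intertemporal pricing under minimax regret. *Oper. Res.* 65(1) 104–129.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8) 999–1020.

Kostadinov, R. 2025. Regret in durable-good monopoly. Manuscript, McMaster University. Forthcoming in *Theoretical Economics*.

Liu, Y. n.d. Robust pricing in discrete time. Working paper, Stern School of Business, New York University.

Myerson, R. 1981. Optimal auction design. *Math. Oper. Res.* 6(1) 58–73.

Stokey, N. 1979. Intertemporal price discrimination. *Quart. J. Econom.* 93(3) 355–371.

## Appendix

**Proof of Lemma 1.** If $d=\tau$, the regret is $q_\tau(v-p_\tau)\le R$. If $d>\tau$, then $a\le v<h_{d-1}$, so (1) gives $v<R+q_dp_d$. The regret is then at most $v-q_dp_d<R$. □

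**Proof of Proposition 1.** Suppose $\mathcal R(p)\le R$, and let $m_t=\min\{b,p_1,\dots,p_t\}$. We claim that for $t\le N$,
$$q_t(b-m_t)\le R\quad\text{and}\quad m_t\le\max\{a,\;R+q_{t+1}m_{t+1}\}.\tag{6}$$
The first inequality is trivial if $m_t=b$. Otherwise $m_t=p_j$ for some $j\le t$, and the customer $(b,j)$ causes regret $q_j(b-p_j)\ge q_t(b-m_t)$.

For the second, take a customer $(v,1)$ with $a\le v<m_t$. He buys in a period $d>t$ at the lowest price so far, so $q_dp_d\le q_{t+1}m_{t+1}$. Hence $v\le R+q_{t+1}m_{t+1}$. If $m_t>a$, let $v\uparrow m_t$. This proves (6).

Backward induction with (2) and (6) gives $m_t\le P_t$. This yields both (3) and $m_t\le\bar p_t$.

Conversely, assume (3). Lemma 1 with $p=h=P$ gives $\mathcal R(P)\le R$. Capping the prices at $b$ changes the outcome only for customers with $v=b$, and those affected now buy on arrival with zero regret. So $\mathcal R(\bar p)\le R$. Finally, $P_N\ge P_{N+1}$, and $P_{t+1}\ge P_{t+2}$ implies $P_t\ge P_{t+1}$ by (2). So $\bar p$ is decreasing. □

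**Proof of Proposition 2.** Fix $R\ge0$. Let $P^\kappa_t=a$ for $t\ge\kappa$, and $P^\kappa_t=R+q_{t+1}P^\kappa_{t+1}$ for $t<\kappa$. Multiplying by $w_t$ and summing gives
$$w_tP^\kappa_t=R(w_t+\dots+w_{\kappa-1})+w_\kappa a\qquad(t\le\kappa).$$
Since $w_t=q_tw_{t-1}$, the inequality $R\ge R(\kappa)$ is equivalent to
$$(1-q_\kappa)a\le R\quad\text{and}\quad q_t(b-P_t^\kappa)\le R\quad(1\le t\le N).\tag{7}$$
Here the conditions with $t>\kappa$ follow from the one with $t=\kappa$.

Let $k$ be the first $t\le N$ with $R+q_{t+1}a\le a$, or $N+1$ if there is none. That inequality holds for $k\le t\le N$ and fails for $t<k$. In particular, $(1-q_k)a\le R$. Backward induction in (2) shows that $P=P^k$, that $P_t>a$ exactly for $t<k$, and that $P^\kappa\le P$ for every $\kappa$.

So (3) implies (7) for $\kappa=k$, and (7) for any $\kappa$ implies (3). By Proposition 1, $R^*=\min_\kappa R(\kappa)$, and the index $k$ belonging to $R=R^*$ is a minimizer.

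It remains to show that $k=\kappa^*$. Suppose some $\kappa<k$ also satisfies (7) at $R=R^*$. Then $P^\kappa_t<P_t$ for $\kappa\le t<k$, and the recursions carry this strict inequality to all $t<k$. For $k\le t\le N$ we have $q_t(b-P_t)<q_\kappa(b-a)\le R^*$. Thus $R^*>0$ and every inequality in (3) is strict. Since $P$ is continuous in $R$, a smaller regret is attainable, a contradiction.

The claims about $\bar p$ now follow from Proposition 1 and $P=P^{\kappa^*}$. □

**Proof of Corollary 1.** For a decreasing $p\in[a,b]^N$ we have $m=p$, so (6) and Lemma 1 give the equivalence. The set of these optimal vectors is compact and closed under componentwise minima. A minimizer of $\sum_tp_t$ is therefore its smallest element.

We have $R^*>0$, because (3) fails at $R=0$. So some inequality in (3) is tight at $R^*$, and $t^*$ exists. By (1) and $p\le P$, we get $p_{t^*}=P_{t^*}$. If $p_t=P_t>a$ and $t<N$, then (1) and (2) force $p_{t+1}=P_{t+1}$. Once $P_t=a$, all later prices equal $a$. □

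**Proof of Proposition 3.** Write $\rho=\theta_\kappa-q_\kappa a$.

*Lower bound.* Let $p\ge0$ be arbitrary, and put $R=\mathcal R(p)$. Let $U(v)=\max_{1\le t\le N+1}q_t(v-p_t)\ge0$ be the surplus of the customer $(v,1)$. If he buys in period $d$, his regret is
$$U(v)+(1-q_d)v\le R.\tag{8}$$
We show by induction that
$$U(\theta_t)\le R-(1-q_t)\theta_t\qquad(1\le t\le\kappa).\tag{9}$$
For $t=1$ this follows from (8). Assume (9) for some $t\le\kappa$. Take $v=\theta_{t+1}$ if $t<\kappa$, and $v=a$ if $t=\kappa$. Let $d$ be the purchase period of $(v,1)$. In both of the following cases we obtain
$$U(v)\le R+q_tv-\theta_t.\tag{10}$$

- If $d\le t$, the higher valuation $\theta_t$ could also buy in period $d$. So $U(\theta_t)\ge U(v)+q_t(\theta_t-v)$, and (9) gives (10).
- If $d>t$, then $t\le N$, and (8) gives $U(v)\le R-(1-q_{t+1})v$. Since $v\ge\theta_{t+1}$, we have $(1+q_t-q_{t+1})v\ge\theta_t$ by (5). This gives (10).

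For $t<\kappa$, (5) turns (10) into (9) for $t+1$. For $t=\kappa$, (10) reads $U(a)\le R-\rho$. Since $U(a)\ge0$, we conclude that $R\ge\rho$.

*Upper bound.* Define $\tilde p$ as in the statement, with $\rho$ in place of $\tilde R^*$. Then $q_t\tilde p_t=\theta_t-\rho$ for all $t\le\kappa$. By (5), equation (4) holds with $h_t=\theta_{t+1}$ for $t<\kappa$, and it holds with $h_t=a$ for $\kappa\le t\le N$. So $h_t=\max\{a,\theta_{t+1}\}$, a decreasing sequence in $[a,b]$.

By (4), $\tilde p_N=h_N$, and each earlier $\tilde p_t$ is a weighted average of $h_t$ and $\tilde p_{t+1}$. Hence $\tilde p$ is decreasing and $a\le\tilde p_t\le h_t$. Also by (4),
$$q_t(v-\tilde p_t)-q_{t+1}(v-\tilde p_{t+1})=(q_t-q_{t+1})(v-h_t).$$
A customer's surplus thus rises strictly while $v<h_t$ and never rises afterward. He buys in the first period $t\ge\tau$ with $v\ge h_t$.

Taking $v=b$ gives $q_t(b-\tilde p_t)\le b-\tilde p_1=\rho$. Moreover, $h_t=\rho+q_{t+1}\tilde p_{t+1}$ for $t<\kappa$, and $h_t=a$ otherwise. Lemma 1 gives $\mathcal R(\tilde p)\le\rho$. □

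**Proof of Proposition 4.** Let $G_t=b/\theta_t$. For $1\le l<N$ we have $\delta+(1-\delta)\delta^l=\delta(1+q_l-q_{l+1})$, and the factor with $l=0$ equals 1. So $A_{0,t-1}=q_tG_t$ for $t\le N$.

It follows that $G_{t+1}-G_t=(q_t-q_{t+1})G_t$ equals $(1-\delta)A_{0,t-1}$ for $t<N$, and equals $A_{0,N-1}$ for $t=N$. The fraction in the statement therefore has denominator $G_k$ and numerator $b-aq_kG_k$. Its value is $f(k)=\theta_k-q_ka$. By (5),
$$f(k)-f(k+1)=(q_k-q_{k+1})(\theta_{k+1}-a),$$
which is positive exactly when $k<\kappa$. So $\kappa$ is the smallest minimizer of $f$. Since $f(\kappa)>(1-q_\kappa)a$, taking the maximum with $(1-q_k)a$ changes neither the minimum nor the smallest minimizer.

For $t<n$, substitute $h_t=\tilde R^*+\delta^t\tilde p_{t+1}$ into (4) to get
$$\tilde p_t=(1-\delta)\tilde R^*+(\delta+(1-\delta)\delta^t)\,\tilde p_{t+1}.$$
Unrolling this gives the price formula. If $\kappa=N+1$, then $\tilde p_N=h_N=\theta_{N+1}=\tilde R^*$. □

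**Proof of Proposition 5.** Since $P_N=\max\{a,R\}$, condition (3) at $t=N$ is equivalent to $R\ge L(q_N)$.

Next, fix optimal prices and let the customer $(v,1)$ buy in period $d$. Then $R^*\ge(1-q_d)v$. Also $R^*\ge q_d(b-v)$: this is trivial if $d=N+1$, and otherwise follows from the customer $(b,d)$. Averaging with weights $1-v/b$ and $v/b$ gives $R^*\ge v(b-v)/b$. This proves the lower bound.

Now let $R=\max\{L(q_N),M/\delta\}$, so that (3) holds at $t=N$. If (3) holds at $t+1\le N$, then (2) gives $P_t\ge u$, where $u=\max\{a,q_{t+1}b\}$. Since $q_t\le u/(\delta b)$,
$$q_t(b-P_t)\le\frac{u(b-u)}{\delta b}\le R.$$
Backward induction gives (3) for all $t$, which proves the upper bound.

For the prices, take $R=R^*$. Using $P_{t+1}\le P_t$ in (2) gives the upper bound below, and iterating (2) gives the lower one. For $t+j\le N$,
$$\max\Big\{a,\ R^*\sum_{i=0}^{j}q_{t+j}^{\,i}\Big\}\le P_t\le\max\Big\{a,\ \frac{R^*}{1-q_{t+1}}\Big\}.$$
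Let $N\to\infty$ and then $j\to\infty$. The limit of $\bar p_N$ follows from $P_N=\max\{a,R^*\}$. □

**Proof of Proposition 6.** For $t\le N$ we have $\ln(b/\theta_t)=\sum_{i<t}\ln(1+q_i-q_{i+1})$. The differences $q_i-q_{i+1}$ are at most $1-\delta$ and sum to $1-q_t$. Since $0\le y-\ln(1+y)\le y^2/2$ for $y\ge0$,
$$0\le 1-q_t-\ln(b/\theta_t)\le(1-\delta)/2 .$$
So $\theta_t-be^{q_t-1}\to0$ uniformly in $t\le N$, and $\theta_{N+1}\to be^{z-1}/(1+z)$.

The proof of Proposition 4 showed that $\tilde R^*=\min_k(\theta_k-q_ka)$. The weights $q_1,\dots,q_N$ become dense in $[z,1]$, so $\tilde R^*\to\tilde R_\infty$.

If $be^{x-1}>a$, then eventually $t\le\kappa$, and $\tilde p_t=(\theta_t-\tilde R^*)/q_t$ has the stated limit. Otherwise $a\le\tilde p_t\le h_t\le\max\{a,\theta_t\}\to a$. □
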